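# Hypothesize, Branch and Bound: A Square-Root Law for Globally Optimal Shape Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** To locate a known shape in an image with error $\varepsilon$, a vision system must tell apart about $\varepsilon^{-D}$ poses, where $D$ is the number of degrees of freedom. This article shows that the computation required is essentially the square root of this number. Given an image and a shape prior with a bounded number of regular level sets, we bound the evidence of *every* pose to within $\varepsilon$. The time is $\varepsilon^{-1-o(1)}$ for translations, $\varepsilon^{-3/2-o(1)}$ for rigid motions and $\varepsilon^{-2-o(1)}$ for similarities, whatever the resolution of the input. The same holds for the area of overlap of two shapes. All three exponents are optimal, because the set of optimal poses can have $\Omega(\varepsilon^{-D/2})$ well-separated components.

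The first algorithm is deterministic and the other two are randomized. The exponent $3/2$ uses the three-dimensional Kakeya maximal estimate, established in a recent preprint. Without that estimate we prove the exponent $5/3$ for the same algorithm.

**Keywords** Focus of attention · shape priors · branch and bound · area of overlap · sparse convolution · Kakeya estimates

## 1 Introduction

A person who slides a stencil over a drawing does not inspect every position and angle. Where the two outlines merely cross, the quality of the fit changes gradually, and a glance covers many placements. Care is needed only where parts of the outlines run along each other. This suggests that few poses deserve individual attention. In this article we determine how few, and show how to find and evaluate them.

### 1.1 Hypothesize-and-bound algorithms

Rother, Schütz and Vidal [23] proposed *hypothesize-and-bound* (H&B) algorithms to estimate the class, pose and segmentation of a shape. A *bounding mechanism* (BM) brackets the evidence of each hypothesis using summaries of the image and the prior. A *focus of attention mechanism* (FoAM) decides which bounds to refine. Their aim was to return the set of globally optimal hypotheses at a cost that does not depend on the resolution of the input.

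Their algorithm spends at least one cycle on each hypothesis, and it slows down when many hypotheses are nearly tied. They closed by suggesting that this redundancy be exploited by splitting the hypothesis space as well as the image domain. How much can be gained in this way was left open.

### 1.2 Sharing computation among hypotheses

There are two obstacles. First, the evidence is not smooth. It has corners where boundaries align, and near them it must be resolved at scale $\varepsilon$. One has to show that such poses are rare for all regular shapes, including periodic ones. Second, evaluating a single pose from the boundaries costs about $1/\varepsilon$, so the poses that remain must be evaluated collectively.

We address both obstacles by writing the evidence as a sum over *pairs* of boundary points, one from the image and one from the prior. A cell of poses needs attention only if it brings many pairs together.

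### 1.3 Paper contributions

The main contribution (Theorems 1 and 3) is the exact exponent of the cost of bounding the evidence to within $\varepsilon$ over the whole pose space. Factors $\varepsilon^{-o(1)}$ are omitted in the table.

| Poses | $D$ | Fourier correlation | This article | Lower bound |
|---|---|---|---|---|
| Translations | 2 | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Rigid motions | 3 | $\varepsilon^{-3}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ |
| Similarities | 4 | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

For an $n\times n$ image, $\varepsilon=1/n$ is the error caused by a displacement of one pixel. At this accuracy, once integral images are available, rigid matching takes $n^{3/2+o(1)}$ operations instead of $n^3$. This is fewer than the number of pixels.

The second contribution is the geometric reason for the exponents (Theorem 2). The amount of boundary contact produced by a pose has an essentially bounded moment of order $D/2$. For rigid motions this is a statement about thin tubes in $\mathbb R^3$, which is how the Kakeya problem enters.

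### 1.4 Paper organization

Section 2 reviews prior work. Section 3 presents the FoAM in a general form, and Section 4 defines the problem and states the main theorem. Section 5 develops the theory of boundary pairs, from which Section 6 builds the BM. Section 7 proves optimality and Section 8 concludes. Two longer proofs appear in the supplementary material (Section 9).

## 2 Prior work

### 2.1 Globally optimal matching

To our knowledge, the best previous worst-case bound for the shapes considered here is the classical one. It resamples at scale $\varepsilon$ and runs one fast Fourier transform (FFT) for each rotation and scale, at a cost of $O(\varepsilon^{-D}\log(1/\varepsilon))$. Alt, Scharf and Schymura [3] match shapes of bounded boundary length by voting, in time about $\varepsilon^{-8}$ for translations and $\varepsilon^{-10}$ for rigid motions. FAsT-Match [16] samples pixels for each pose of a net. Multiresolution searches [19] discard poses using coarse images.

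The algorithms for general polygons [7, 8, 18] take at least quadratic time in the number of vertices; see [1] for recent exact results. For convex polygons under rigid motions, Ahn et al. [2] obtain a relative error $\varepsilon$ with a dependence of $\varepsilon^{-2}\log(1/\varepsilon)$.

The exponent $D/2$ also appears in the work of Dym and Kovalsky [9] on sums of squared distances. There it counts evaluations of the objective, and it comes from a quadratic bound at the optimum. The area of overlap has no such bound.

### 2.2 Algorithmic tools

Lists of candidate pairs passed down a subdivision of the pose space are due to Breuel [5]. Double boundary integrals are used in matching by currents [25], and our splitting of the kernel is that of multilevel summation [4].

Cardoze and Schulman [6] combined hashing with the FFT to match point sets. We use the deterministic result of Fischer, Jin and Xu [11] as a black box. Lemma 4 is a variant of set-query algorithms from sparse recovery [14, 22]; see also [12].

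### 2.3 Rigid motions and tubes

The encoding of pairs of points as lines in the space of rigid motions comes from Elekes and Sharir [10] and Guth and Katz [13]. Wang and Zahl [26] bounded the volume of unions of tubes in $\mathbb R^3$. Their theorem has been applied to rotated difference sets in [15]; see also [21].

We need to control high multiplicities as well as volume, and for this we use the maximal estimate of [20] and a projective map of Tao [24]. The second-moment bounds follow Mattila's method of spherical averages [17].

## 3 Focus of attention mechanism

We first fix notation. Let $0<\eta\le 1/2$ be a small constant. Let $\sigma=4^{-J}$ be a sufficiently small working scale, and let $\kappa$ be the largest power of two with $\kappa\le\sigma^\eta$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\eta$ and on the constants of the problem. We write $a\lessapprox b$ if $a\lesssim\sigma^{-C\eta}b$ for an absolute constant $C$.

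An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\sigma^k)$ for every fixed $k$. Polynomially many such events hold simultaneously. If $Z$ is a sum over a Poisson sample, with variance at most $V$ and terms bounded by $\beta$, then Bernstein's inequality gives
$$|Z-\mathbb EZ|\lesssim\sqrt{V/\kappa}+\beta/\kappa\qquad\text{w.o.p.}\tag{1}$$

The hypothesis space is $\Theta=[-8,8)^D$. A *cell* is a half-open dyadic subcube of $\Theta$.

**Definition 1 (Witnesses).** Consider a set of $O(\sigma^{-2})$ objects called *witnesses*. Each cell $Q$ of side at least $\sigma$ has a set $W(Q)$ of witnesses. Membership can be tested in constant time, and $W(Q')\subset W(Q)$ whenever $Q'\subset Q$. The *mass* of $Q$ is $M(Q)\triangleq\sigma^2|W(Q)|$.

Let $s\triangleq1/(\kappa\sigma)$. The FoAM is the following.

1. Draw each witness an independent Poisson number of times, with mean $s\sigma^2$. (Draw the total number first, and then uniform witnesses.)
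2. Let $N(Q)$ be the number of draws in $W(Q)$. Call $Q$ *active* if $N(Q)\ge2$.
3. Starting from $\Theta$, split each active cell of side greater than $\sigma$, and filter its list of draws to obtain the lists of its children.

Ancestors of active cells are active, so all active cells are found. With the threshold two, the number of active cells also bounds the total squared mass of the cells that were ignored. The BM will need this bound.

**Lemma 1 (Properties of the FoAM).**

1. *The expected time, and hence the expected number of active cells, is*
$$\lesssim s+\sum_Q\min\{sM(Q),(sM(Q))^2\}.\tag{2}$$
2. *W.o.p., $M(Q)<\sigma$ for every inactive cell, and $M(Q)\le\sigma N(Q)$ for every active cell.*
3. *Fix a family of cells with disjoint witness sets, and let $k$ be the number of its active cells. W.o.p., its inactive cells satisfy $\sum M(Q)^2\lesssim\sigma^2(k+1/\kappa)$.*

*Proof.* 1. After the sample is drawn, the work is proportional to the sum of $N(Q)$ over the active cells. A Poisson variable $N$ of mean $a$ satisfies $\mathbb E[N\mathbf 1_{N\ge2}]=a(1-e^{-a})\le\min\{a,a^2\}$.

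2. If $M(Q)\ge\sigma$, then $\mathbb EN(Q)\ge1/\kappa$. By Chernoff's bound, w.o.p. $N(Q)\ge sM(Q)/2\ge\max\{2,M(Q)/\sigma\}$. If $M(Q)<\sigma$, both claims are trivial.

3. The cells of the family are active independently. One with $M(Q)<\sigma$ is active with probability $\gtrsim\min\{1,sM(Q)\}^2\ge(M(Q)/\sigma)^2$. By Chernoff's bound, the sum of these probabilities is w.o.p. at most $2k+1/\kappa$. By part 2, all inactive cells are among those counted. ∎

## 4 Definition of the problem

Identify the plane with $\mathbb C$ and let $\Omega=[-1,1]^2$. A *pose* $p=(t,\omega)\in\Theta$, with $t\in\mathbb C$ and $\omega\in\mathbb R^{D-2}$, acts by $T_py=\lambda y+t$, where
$$\lambda=1\quad(D=2),\qquad \lambda=e^{i\pi\omega/8}\quad(D=3),\qquad\lambda=2^{\omega_2/8}e^{i\pi\omega_1/8}\quad(D=4).$$
These are the translations, the rigid motions, and the similarities with scale between $1/2$ and $2$.

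Let $f:\Omega\to\mathbb R$ be the logit function of the image. Let $g:\mathbb C\to\mathbb R$ be that of the prior, equal to its minimum outside $\Omega$. In the model of [23], the best segmentation for a pose is $\{f+g\circ T_p^{-1}>0\}$. Substituting it into their evidence gives
$$L(p)=\int_\Omega\varphi\big(f(x),g(T_p^{-1}x)\big)\,dx,\qquad\varphi(a,b)=\max\{a+b,0\}-\log(1+e^b).\tag{3}$$

**Definition 2 (Regular inputs).** A measurable shape $S\subset\Omega$ is *regular* if its perimeter inside every disc of radius $\rho$ is at most $\Lambda\rho$. The input is *regular* if $f$ and $g$ take at most $m$ values, all in a fixed interval, and their bounded superlevel sets are regular. We treat $\Lambda$ and $m$ as constants.

Convex sets and sets bounded by finitely many Lipschitz graphs are regular. So are their digitizations at any resolution. No bound on the curvature or on the number of components is assumed.

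The input is accessed through the area of a superlevel set in a dyadic square. These are the summaries of [23], which integral images provide in constant time. We count operations on a real RAM with the floor function, elementary functions and random numbers.

**Definition 3 (Uniform bounds).** *Uniform $\varepsilon$-bounds* consist of a partition of $\Theta$ into cells and a function $\tilde L$, polynomial of bounded degree on each cell, such that $\tilde L-\varepsilon\le L\le\tilde L+\varepsilon$ on $\Theta$.

**Theorem 1 (Square-root law).** *Let $D\in\{2,3,4\}$ and $\eta>0$. For every regular input, uniform $\varepsilon$-bounds can be computed in time $O(\varepsilon^{-D/2-\eta})$. For $D=2$ the algorithm is deterministic. For $D=3,4$ the time is an expectation, and the bounds are correct with probability at least $1-\varepsilon$.*

*Only the case $D=3$ uses the Kakeya estimates [20, 26]. Without them, the same algorithm is shown to take expected time $O(\varepsilon^{-5/3-\eta})$.*

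Uniform bounds yield the set of solutions sought in [23]. Bisection, with one constant-size algebraic test per cell and step, finds $\gamma\in[\sup\tilde L-2\varepsilon,\ \sup\tilde L-\varepsilon]$. The set $\mathbb A\triangleq\{\tilde L+\varepsilon\ge\gamma\}$ then contains every maximizer of $L$, and each of its members is within $5\varepsilon$ of optimal. Several classes are handled by running the algorithm once for each prior.

Telescoping $\varphi$ in both arguments writes $L$ as a constant plus a linear combination, with bounded coefficients, of at most $m^2$ *overlaps*
$$F(p)\triangleq|A\cap T_pB|,$$
where $A$ and $B$ are superlevel sets of $f$ and $g$. It therefore suffices to prove Theorem 1 for the overlap of two regular shapes. Conversely, $f=\mathbf 1_A$ and $g=2\cdot\mathbf 1_B-1$ give $L=F+\text{const}$.

## 5 A theory of boundary pairs

In this section we replace each shape by $O(1/\sigma)$ boundary points, split the overlap into layers, and bound the mass that supports each layer.

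### 5.1 Boundary points

Let $\hat A$ be the union of the dyadic squares of side $\sigma$ that are more than half covered by $A$. Its boundary consists of edges of length $\sigma$. Let $X$ be the set of their midpoints, and let $n_x\in\mathbb C$ be the outer unit normal at $x$. Define $\hat B$, $Y$ and $n_y$ from $B$ in the same way.

**Lemma 2 (Boundary points).** *We have $|A\triangle\hat A|\lesssim\sigma$. Every disc of radius $\rho\ge\sigma$ contains $\lesssim\rho/\sigma$ points of $X$. The set $X$ and its normals can be computed in time $\lessapprox1/\sigma$.*

*Proof.* Put $e(R)=\min\{|R\cap A|,|R\setminus A|\}$. If $R$ is a square or a $2\times1$ rectangle, the relative isoperimetric inequality shows that the perimeter of $A$ in the interior of $R$ is $\gtrsim e(R)^{1/2}$. On squares of side $\sigma$ we have $e(R)\le\sigma e(R)^{1/2}$, and summing gives the first claim.

The two squares adjacent to a boundary edge form a rectangle with $e(R)\ge\sigma^2/2$. Each such rectangle contains perimeter $\gtrsim\sigma$, and these rectangles have bounded overlap. This gives the second claim.

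To compute $\hat A$, start from $\Omega$ and split a square of side greater than $\sigma$ whenever $e(R)\ge\sigma^2/2$. Each split square contains perimeter $\gtrsim\sigma$, so $O(1/\sigma)$ squares of each size are split. In an unsplit square, all subsquares of side $\sigma$ have the same majority. Sorting the sides of the covered leaves along grid lines, and cancelling their common parts, produces the edges. ∎

### 5.2 Layers

Let $r=\lceil1/\eta\rceil$, so that $\kappa^r\le\sigma$. Let $G_1(z)=-\frac1{4\pi}\log|z|^2$ for $|z|\ge1$. For $|z|<1$, replace the logarithm by its Taylor polynomial of degree $r$ at $1$. Put $G_\delta(z)=G_1(z/\delta)-\frac1{2\pi}\log\delta$.

The function $G_\delta$ is of class $C^r$, and its derivatives of order $j$ are $O((\delta+|z|)^{-j})$ for $1\le j\le r$. Moreover $G_{\delta/2}(z)-G_\delta(z)=\psi(z/\delta)$, where $\psi$ is a fixed function supported in the unit disc.

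**Definition 4 (Layers).** With $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and with sums over $X\times Y$, let
$$\Phi_\delta(p)\triangleq\sigma^2\sum_{x,y}G_\delta(x-T_py)\langle n_x,\lambda n_y\rangle,\qquad
\Psi_\delta(p)\triangleq\sigma^2\sum_{x,y}\psi\Big(\frac{x-T_py}{\delta}\Big)\langle n_x,\lambda n_y\rangle.$$
The *coarse layer* is $\Phi_{\sqrt\sigma}$. The *fine layers* are the $\Psi_\delta$ with $\delta$ dyadic and $\sigma<\delta\le\sqrt\sigma$.

**Lemma 3 (Overlap as a sum of layers).** *The sum of all the layers differs from $F$ by $O(\sigma\log(1/\sigma))$, uniformly on $\Theta$.*

*Proof.* The sum telescopes to $\Phi_\sigma$. By Lemma 2, $F(p)=|\hat A\cap T_p\hat B|+O(\sigma)$. The function $-\Delta G_\sigma$ is supported in a disc of radius $\sigma$, has integral one, and has bounded $L^1$ norm. Translating $T_p\hat B$ by at most $\sigma$ changes the overlap by $O(\sigma)$. Hence
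$$F(p)+O(\sigma)=\int_{\hat A}\int_{T_p\hat B}-\Delta G_\sigma(x-z)\,dz\,dx=\int_{\partial\hat A}\int_{\partial\hat B}G_\sigma(x-T_py)\langle n_x,\lambda n_y\rangle\,ds_y\,ds_x,$$
by the divergence theorem in each variable.

The midpoint rule on a pair of edges has error $O(\sigma^4(\sigma+|x-T_py|)^{-2})$. Since $X\subset\frac\sigma2\mathbb Z^2\cap\Omega$, the sum of these errors over $x$ is $O(\sigma^2\log(1/\sigma))$. Finally, $|Y|\lesssim1/\sigma$. ∎

### 5.3 Witnesses and their moments

Choose $C_1$ such that $|T_py-T_{p'}y|\le C_1\|p-p'\|_\infty$ for all $y\in\Omega$, and put $C_0=C_1+3$.

**Definition 5 (Boundary witnesses).** For a cell $Q$ with side $\delta\ge\sigma$ and center $p_Q$, let
$$W(Q)\triangleq\{(x,y)\in X\times Y:|x-T_{p_Q}y|\le C_0\delta\}.$$
A *column* consists of all the cells that have a given side and a given range of $\omega$.

The choice of $C_0$ makes these sets nested, as Definition 1 requires. It also ensures that $W(Q)$ contains every pair with $|x-T_py|\le3\delta$ for some $p\in Q$. In particular,
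$$|\Psi_\delta|\lesssim M(Q)\quad\text{on each cell $Q$ of side $\delta$}.\tag{4}$$

**Theorem 2 (Moments of the mass).** *Let $\delta\ge\sigma$, and let sums range over the cells of side $\delta$.*

1. *$M(Q)\lesssim\delta$. Each column splits into $O(1)$ families with disjoint witness sets. Hence $\sum M(Q)\lesssim\delta^{2-D}$.*
2. *If $D=4$, then $\sum M(Q)^2\lessapprox1$. If $D=3$, then $\sum M(Q)^2\lesssim\delta^{1/2}$.*
3. *If $D=3$, then $\sum M(Q)^{3/2}\lessapprox1$.*

*Thus $\sum M(Q)^{D/2}\lessapprox1$ for $D=2,3,4$.*

*Proof.* See Section 9.1. Only part 3 uses [20, 26]. ∎

Since $\min\{a,a^2\}\le a^{D/2}$, the cost (2) of the FoAM is $\lessapprox\sigma^{-D/2}$. For $D=3$, parts 1 and 2 alone bound the contribution of each scale to (2) by
$$\min\{s/\delta,\ s^2\delta^{1/2}\}\le(s/\delta)^{1/3}(s^2\delta^{1/2})^{2/3}=s^{5/3}.\tag{5}$$

## 6 Bounding mechanism

We now approximate each layer with error $\lessapprox\sigma$. By (4) and Lemma 1, $\Psi_\delta$ can be replaced by zero on the inactive cells of side $\delta$. The difficulty is to evaluate it on the active cells at an amortized cost $\lessapprox1$.

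### 6.1 Nodes and correlations

For a layer of scale $\delta$, put $h=\kappa\delta/r$ and call the points of $h\mathbb Z^D\cap\Theta$ *nodes*. A cell of side $\delta$ contains $\lessapprox1$ nodes, and a cell of side $\kappa\delta$ contains $r^D$.

The derivatives of order $r$ of the layer are $O(\delta^{-r})$. Tensor Lagrange interpolation on the cells of side $\kappa\delta$ therefore has error $O(\kappa^r)=O(\sigma)$, and its weights are bounded. So it suffices to estimate the layer at the nodes.

Let $\ell_z(w)$, for $z\in h\mathbb Z^2$, be the corresponding interpolation weights in the plane. For each $w$ at most $r^2$ of them are nonzero, and these satisfy $|z-w|\le2\delta$. For a fine layer and a fixed $\omega$, define on $h\mathbb Z^2$
$$u(z)=\sigma\sum_x\psi\Big(\frac{x-z}\delta\Big)n_x,\qquad b(z)=\sigma\sum_y\ell_z(\lambda y)\lambda n_y,\qquad c_y(t)=\overline{\lambda n_y}\sum_z\ell_z(\lambda y)u(z+t).$$
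Interpolating $w\mapsto u(w+t)$ at $w=\lambda y$ gives
$$\Psi_\delta(t,\omega)=\operatorname{Re}C_\omega(t)+O(\sigma),\qquad C_\omega(t)\triangleq\sigma\sum_yc_y(t)=\sum_zu(z+t)\overline{b(z)}.\tag{6}$$

Each $x$ affects $\lessapprox1$ grid points. Hence $u$ can be computed in sparse form in time $\lessapprox1/\sigma$, and $\|u\|_1\lessapprox1$. Also $\|b\|_1\lesssim1$.

We have $|c_y(t)|\lesssim\sigma\,\#\{x:|x-\lambda y-t|\le3\delta\}$. So $c_y$ vanishes outside $[-8,8)^2$, and for a node $(t,\omega)$ in a cell $Q$ of side $\delta$,
$$|c_y(t)|\lesssim\delta,\qquad\sigma\sum_y|c_y(t)|\lesssim M(Q).\tag{7}$$

### 6.2 The coarse layer

Formula (6) holds for $\Phi_\delta$, with $\delta=\sqrt\sigma$, if $G_\delta$ replaces $\psi(\cdot/\delta)$ in $u$. Now $u$ is not sparse, but it is needed only in a bounded square, which has $\lessapprox1/\sigma$ grid points. Interpolating in $x$ expresses it, up to $O(\sigma)$, as a discrete convolution, which we compute by FFT.

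For each of the $\lessapprox\sigma^{-(D-2)/2}$ node values of $\omega$, we form $b$ and apply the FFT again, in time $\lessapprox1/\sigma$. The total is $\lessapprox\sigma^{-D/2}$.

### 6.3 Fine layers for translations

We use the following result [11, Theorem 1.9]. *Let $P,P'$ be multisets in $\{0,\dots,U-1\}$ of size at most $U$, and let $\xi>0$. A sparse vector within $\xi|P'|$ of $\mathbf 1_P*\mathbf 1_{P'}$ in every entry can be computed deterministically in time $(|P|/\xi+|P'|)U^{o(1)}$.*

Round the real and imaginary parts of $u$ and $b$ toward zero, to multiples of $\sigma$. This changes (6) by $\lesssim\sigma(\|u\|_1+\|b\|_1)\lessapprox\sigma$. Separate the signs, reflect $b$, and number the grid row by row with enough padding that sums do not wrap around.

The correlation becomes $\sigma^2$ times a signed sum of $O(1)$ convolutions of multisets of size $\lessapprox1/\sigma$, with $U=\sigma^{-O(1)}$. Taking $\xi=\kappa$ gives all node values in sparse form, with error $\lessapprox\sigma$, in time $\lessapprox1/\sigma$. This case does not need the FoAM, and it uses only a bound on the total perimeters.

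### 6.4 Fine layers for similarities

Here each active cell receives a sample whose size is adapted to its mass. Independently of the FoAM, let each pair $(x,y)$ arrive at the times of a Poisson process of rate $\sigma^2$. An active cell $Q$ keeps the arrivals in $W(Q)$ up to time $\tau(Q)\triangleq sN(Q)$. Both $W$ and $\tau$ decrease down the tree, so each list is obtained by filtering that of the parent.

At a node $p$ of an active cell $Q$ of side $\delta$, estimate $\Psi_\delta(p)$ by
$$\frac1{\tau(Q)}\sum_{(x,y)\text{ in the list of }Q}\psi\Big(\frac{x-T_py}\delta\Big)\langle n_x,\lambda n_y\rangle.$$
Given the outcome of the FoAM, this estimate is unbiased. By Lemma 1(2), its variance is $\lesssim M(Q)/\tau(Q)\le\kappa\sigma^2$. Its terms are $\lesssim\kappa\sigma$. By (1), its error is $O(\sigma)$ w.o.p.

Generating the arrivals up to time $\tau(\Theta)$ takes expected time $O(s^2)$. By Theorem 2(2), the expected total length of the lists is
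$$\sum_QsM(Q)\,\mathbb E\big[N(Q)\mathbf 1_{N(Q)\ge2}\big]\le\sum_Q(sM(Q))^2\lessapprox\sigma^{-2}.$$

### 6.5 Fine layers for rigid motions

Sampling cell by cell would cost $\sigma^{-2}$ here too, which exceeds our budget. Instead we evaluate all the active nodes with the same angle together.

**Lemma 4 (Selected entries of a correlation).** *Let $u$ and $b$ be sparse vectors on a square grid of $\sigma^{-O(1)}$ points, whose correlation $C$ satisfies $\|C\|_2\lessapprox1$. Let $E$ be a set of at most $K\le\sigma^{-O(1)}$ entries. A randomized preprocessing, which depends only on $u$ and $K$, takes time $\lessapprox|\operatorname{supp}u|+K$. After it, all entries of $C$ in $E$ can be estimated in time $\lessapprox|\operatorname{supp}b|+K$, w.o.p. with error*
$$\lessapprox\sigma+\Big(\frac1K\sum_{t\notin E}|C(t)|^2\Big)^{1/2}.$$

*Proof.* See Section 9.2. ∎

We cannot afford even to rotate all of $Y$ at every angle, so we first thin it. Fix a fine scale $\delta$ and put $n=\delta\sigma^{-3/2}/\kappa$. Form a multiset $Y'$ by drawing each $y$ a Poisson number of times with mean $n\sigma$. W.o.p., $|Y'|\lesssim n$. Let
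$$C'_\omega(t)\triangleq\frac1n\sum_{y\in Y'}c_y(t).$$
This is the correlation of $u$ with a vector that can be formed in time $\lessapprox n$ and has bounded $\ell^1$ norm. Hence $\|C'_\omega\|_1\lessapprox1$.

Let the node $(t,\omega)$ lie in the cell $Q$ of side $\delta$. The mean of $C'_\omega(t)$ is $C_\omega(t)$. By (7), its variance is $\lesssim\delta M(Q)/n=\kappa\sigma^{3/2}M(Q)$, and its terms are $\lesssim\kappa\sigma^{3/2}$. By (1), w.o.p.
$$|C'_\omega(t)-C_\omega(t)|\lesssim\big(\sigma^{3/2}M(Q)\big)^{1/2}+\sigma^{3/2}.\tag{8}$$
Since $M(Q)\lesssim\delta\le\sqrt\sigma$, the right side is $O(\sigma)$. So it suffices to estimate $C'_\omega$.

Let $E_\omega$ be the set of $t$ for which $(t,\omega)$ is a node of an active cell of side $\delta$. Let $K_\omega$ be the least power of two exceeding $|E_\omega|+\sigma^{-1/2}$. From (7) and (8) we get $|C'_\omega(t)|\lesssim M(Q)+\sigma^{3/2}$, and therefore
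$$|C'_\omega(t)|^2\lesssim M(Q)^2+\sigma^{3/2}|C'_\omega(t)|.$$
Sum this over $t\notin E_\omega$, applying Lemma 1(3) to the $O(1)$ families that make up the column of $\omega$. The result is
$$\sum_{t\notin E_\omega}|C'_\omega(t)|^2\lessapprox\sigma^2(|E_\omega|+1)+\sigma^{3/2}\lesssim\sigma^2K_\omega.$$
Thus Lemma 4 estimates $C'_\omega$ on $E_\omega$ with error $\lessapprox\sigma$.

The vector $u$ does not depend on $\omega$. It is preprocessed once for each of the $O(\log(1/\sigma))$ values of $K_\omega$ that occur, with randomness independent of $Y'$ and the FoAM. A union bound then covers all angles. There are $\lessapprox1/\delta$ angles, so the time is
$$\lessapprox\frac1\sigma+\sum_\omega\big(|E_\omega|+\sigma^{-1/2}+n\big)\lessapprox\#\{\text{active cells}\}+\sigma^{-3/2}.\tag{9}$$

### 6.6 Proof of Theorem 1

Each layer is now approximated by polynomials on a list of cells, and by zero elsewhere. Insert all these cells into one $2^D$-ary tree, and add the polynomials along each path from the root. This costs a further logarithmic factor. By Lemma 3, the result differs from $F$ by $\lessapprox\sigma$ on all of $\Theta$.

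The FoAM and Sections 6.2–6.5 take expected time $\lessapprox\sigma^{-D/2}$. If Theorem 2(3) is not used, then (5) and (9) give $\lessapprox\sigma^{-5/3}$ for $D=3$. Choose $\sigma$ to be a small constant multiple of $\varepsilon^{1+O(\eta)}$, so that both the error and the failure probability are at most $\varepsilon$. Renaming $\eta$ completes the proof. ∎

## 7 Optimality of the exponents

We now construct inputs with as many separate optimal poses as Theorem 1 allows.

**Theorem 3 (Lower bound).** *Let $D\in\{2,3,4\}$. There is a fixed cube $\Theta_0\subset\Theta$ and, for every small $\varepsilon$, a regular input with an absolute constant $\Lambda$, such that the following holds. Suppose that $\mathbb A\subset\Theta_0$ contains all maximizers of $L$ on $\Theta_0$, and only poses within $2\varepsilon$ of that maximum. Then $\mathbb A$ has $\gtrsim\varepsilon^{-D/2}$ connected components.*

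*Consequently, uniform $\varepsilon$-bounds require $\gtrsim\varepsilon^{-D/2}$ cells. This remains true if cells may be arbitrary semialgebraic sets of bounded complexity.*

*Proof.* By Section 4, it suffices to construct an overlap $F$. Let
$$(y_1,\dots,y_4)=\big(0,\tfrac{1+i}2,\tfrac i2,\tfrac12\big),\qquad(e_1,\dots,e_4)=(1,i,1,1).$$
Choose $\delta\approx\sqrt\varepsilon$ so that a disc of radius $\delta/100$ has area $3\varepsilon$. For each $k\le D$, put in $A$ a row of such discs, centered at the points $y_k+j\delta e_k$ with $j\in\mathbb Z$ and $|j\delta|\le1/10$. Put in $B$ a bar centered at $y_k$ and perpendicular to $e_k$, with length $1/5$ and width $\delta/5$. Both shapes are regular.

Let $\Theta_0$ be a small cube centered at $p=0$. For poses in it, the $k$-th bar crosses only the $k$-th row, almost orthogonally and away from the ends of both. Let its axis meet the line of the row at $y_k+a_k(p)e_k$. The functions $a_k$ are smooth and do not depend on $\delta$. With $\alpha=\lambda-1$, they are to first order
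$$\operatorname{Re}t,\qquad\operatorname{Im}(t+\alpha y_2),\qquad\operatorname{Re}t-\tfrac12\operatorname{Im}\alpha,\qquad\operatorname{Re}t+\tfrac12\operatorname{Re}\alpha.$$
The first $D$ differentials are independent. Hence the image of $\Theta_0$ under $a=(a_1,\dots,a_D)$ contains a fixed cube.

Each bar meets at most one disc. It covers a disc when $a_k\in\delta\mathbb Z$, and it meets none when $a_k\in\delta(\mathbb Z+\frac12)$. So $F$ attains its maximum $3D\varepsilon$ whenever $a(p)\in\delta\mathbb Z^D$, and it is at least $3\varepsilon$ lower on the walls $a_k\in\delta(\mathbb Z+\frac12)$. The set $\mathbb A$ avoids these walls and meets $\gtrsim\delta^{-D}$ of the chambers between them. This proves the first claim.

Given uniform bounds, take $\mathbb A=\{p\in\Theta_0:\tilde L(p)\ge\max_{\Theta_0}L-\varepsilon\}$. Its part in each cell is semialgebraic of bounded complexity, and so has $O(1)$ components. The second claim follows. ∎

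## 8 Conclusions

This article determined how much can be saved by sharing computation among the poses of a regular planar shape. For translations, rigid motions and similarities, all poses can be bounded, and all optimal ones reported, at essentially the square root of the cost of enumerating them. No algorithm for this task has a smaller exponent.

The results are asymptotic, and the algorithms have not been implemented. Regularity excludes dense pixel noise, which would have to be removed first. The lower bound concerns the whole set of optimal poses, so it does not rule out finding a single one faster.

Three extensions remain open. The first is to make the rigid and similarity algorithms deterministic. The second is to treat affine maps, including the independent axis scalings used in [23]. The third is to treat rigid motions of 3D shapes.

## 9 Supplementary material

### 9.1 Proof of Theorem 2

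We may assume that $\delta$ is below a small constant, since otherwise there are $O(1)$ cells.

**Part 1.** For each $y$, the points $x$ with $(x,y)\in W(Q)$ lie in a disc of radius $C_0\delta$. Lemma 2 then gives $M(Q)\lesssim\delta$. Two cells of a column can share a witness only if their centers are within $2C_0\delta$. Coloring the cells by their indices modulo $\lceil2C_0\rceil+1$ gives the families. Each family has total mass $O(1)$, and there are $O(\delta^{2-D})$ columns.

**Part 2.** Let $\mu$ and $\nu$ put mass $\sigma$ on each point of $X$ and $Y$, respectively. For $1\le R\le2/\sigma$, Lemma 2 gives
$$\int_{|\xi|\le R}|\hat\mu|^2\,d\xi\lesssim R^2\iint e^{-R^2|x-x'|^2/2}\,d\mu\,d\mu\lesssim R,\tag{10}$$
and the same holds for $\nu$.

Take a Schwartz function $\chi\ge0$ that is at least $1$ on the disc of radius $2C_0$ and has Fourier support in the unit disc. Put
$$H(p)=\delta^{-2}\iint\chi\big((x-T_py)/\delta\big)\,d\mu\,d\nu.$$
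Then $H\ge\delta^{-2}M(Q)$ on $Q$. By Plancherel's theorem in $t$,
$$\sum_QM(Q)^2\le\delta^{4-D}\int_\Theta H^2\lesssim\delta^{4-D}\int_{|\xi|\le1/\delta}|\hat\mu(\xi)|^2S(\xi)\,d\xi,\qquad S(\xi)\triangleq\int|\hat\nu(\bar\lambda\xi)|^2\,d\omega.$$

The region $|\xi|\le1$ contributes $O(1)$ to the last integral, so let $1\le|\xi|\le1/\delta$. If $D=4$, the change of variables $\zeta=\bar\lambda\xi$ and (10) give $S(\xi)\lesssim1/|\xi|$. If $D=3$, the decay of the Bessel function $J_0$ and Lemma 2 give
$$S(\xi)\lesssim\iint(1+|\xi||y-y'|)^{-1/2}\,d\nu\,d\nu\lesssim|\xi|^{-1/2}.$$
Applying (10) on dyadic shells, the last integral is $O(\log(1/\delta))$ for $D=4$ and $O(\delta^{-1/2})$ for $D=3$. This proves part 2.

**Part 3.** We use two results about a finite family $\mathbb T$ of tubes of radius $\delta$ and unit length in a bounded region of $\mathbb R^3$.

**(K1)** [26, Corollary 1.10]. *If every convex set $V$ contains $O(|V|/\delta^2)$ of the tubes, then their union has volume $\gtrsim\delta^{2+\eta}\#\mathbb T$.*

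**(K2)** [20, main theorem]. *If the directions of the tubes are $\delta$-separated, then $\int(\sum_{\mathcal T\in\mathbb T}\mathbf 1_{\mathcal T})^{3/2}\lesssim\delta^{2-\eta}\#\mathbb T$.*

In [26] the tubes are essentially distinct. Under the hypothesis of (K1) each tube is comparable to only $O(1)$ others, so we can pass to such a subfamily at a constant loss. Statement (K2) is the usual dual form of the bound $O(\delta^{-\eta'})$, for every $\eta'>0$, on the norm of the Kakeya maximal operator from $L^3(\mathbb R^3)$ to $L^3(S^2)$. Both statements tolerate constant factors in the lengths and radii.

*Step 1: thinning.* List $X$ in quadtree order, so that the points in each dyadic square are consecutive. Divide it into $\delta/\sigma$ classes according to the index modulo $\delta/\sigma$. By Lemma 2, each class has $O(\rho/\delta)$ points in any disc of radius $\rho\ge\delta$. Do the same for $Y$.

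For a pair of classes $X',Y'$, let $k(Q)=|W(Q)\cap(X'\times Y')|$. There are $(\delta/\sigma)^2$ such pairs, and $M$ is $\sigma^2$ times the sum of their functions $k$. By the triangle inequality in $\ell^{3/2}$, it suffices to prove
$$\delta^3\sum_Qk(Q)^{3/2}\lessapprox1.\tag{11}$$

*Step 2: tubes.* Treat each quarter turn separately. After rotating $Y'$, we may assume that $\lambda=e^{i\theta}$ with $\pi/2\le\theta\le\pi$. The coordinates $w=t/(1-\lambda)$ and $z=\cot(\theta/2)\in[0,1]$ are bi-Lipschitz, and
$$x-T_py=(1-\lambda)\big(w_{xy}(z)-w\big),\qquad w_{xy}(z)\triangleq\frac{x+y}2+iz\,\frac{x-y}2.$$
Let $\mathbb T$ consist of the tubes $\{(w,z):0\le z\le1,\ |w-w_{xy}(z)|\le2C_0\delta\}$, one for each $(x,y)\in X'\times Y'$. The tube of a witness of $Q$ contains all of $Q$. Hence the left side of (11) is $\lesssim\int(\sum_{\mathcal T\in\mathbb T}\mathbf 1_{\mathcal T})^{3/2}$. Note that $\#\mathbb T\lesssim\delta^{-2}$.

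*Step 3: convex sets.* Let $V$ be a bounded convex set that contains a tube, and let $V_z$ be its slice at height $z$. The slice $V_{1/2}$ lies in a rectangle with sides $\delta\le a\le b$, where $ab\lesssim|V_{1/2}|\lesssim|V|$. Let $e$ be the direction of the short side. By convexity, $V_0$ and $V_1$ lie in translates of $2V_{1/2}$.

Suppose that the pairs of two tubes in $V$ differ by $(\Delta x,\Delta y)$. Comparing the tubes at heights $0$ and $1$ shows that $\Delta x+\Delta y$ and $i(\Delta x-\Delta y)$ both have length $O(b)$ and $e$-component $O(a)$. Thus $|\Delta x|\lesssim b$, so only $O(b/\delta)$ values of $x$ occur.

If $\Delta x=0$, then both $\Delta y$ and $i\Delta y$ have $e$-component $O(a)$, so $|\Delta y|\lesssim a$. Each $x$ therefore occurs with $O(a/\delta)$ values of $y$. In total $V$ contains $O(|V|/\delta^2)$ tubes, and (K1) applies to every subfamily of $\mathbb T$.

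*Step 4: separation.* By (K1), the union of a subfamily $\mathbb T'$ has a slice $z=z_0$ of area $\gtrsim\delta^{2+\eta}\#\mathbb T'$. A maximal set of its tubes whose centers $w_{xy}(z_0)$ are $\delta$-separated therefore has $\gtrsim\delta^\eta\#\mathbb T'$ members. Remove these tubes and repeat. This splits $\mathbb T$ into $O(\delta^{-\eta}\log(1/\delta))\lessapprox1$ families, each separated at some height. By the triangle inequality, it suffices to bound the integral for one such family $\mathbb T_0$.

*Step 5: a separated family.* Shift the separating height to $z=0$. In the slab $|z|\le\delta$ the tubes have bounded overlap, so this slab contributes $O(\delta^3\#\mathbb T_0)$.

Now consider the region $\rho/2\le|z|\le\rho$, with $\rho$ dyadic and $\delta<\rho\le1$. Group the tubes according to the square of side $\rho$ that contains their center at height $0$. The slopes are bounded, so the unions of the different groups have bounded overlap in this region.

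For one group, move its square to the origin and apply the map $(w,z)\mapsto(w',z')=(w/z,\rho/z)$. The Jacobian is comparable to $\rho^{-3}$, and $1\le|z'|\le2$. An axis $w=w_0+zv$ becomes $w'=v+z'w_0/\rho$. The images thus lie in tubes of radius $O(\delta/\rho)$ whose slopes $w_0/\rho$ are bounded and $(\delta/\rho)$-separated. By (K2), the group contributes at most a constant times its number of tubes times
$$\rho^3(\delta/\rho)^{2-\eta}=\rho^{1+\eta}\delta^{2-\eta}.$$
Summing over the groups and over $\rho$ gives $O(\delta^{2-\eta}\#\mathbb T_0)\lessapprox1$. This proves (11). ∎

### 9.2 Proof of Lemma 4

Number the grid row by row with padding, so that $C$ is a correlation on $\mathbb Z$ with indices of size $\sigma^{-O(1)}$.

A *trial* consists of a uniform $\beta\in[0,1]$ and a uniform prime $q\in[K',2K']$, where $K'$ is a large constant times $K\log(1/\sigma)$. There are $\gtrsim K'/\log K'$ such primes, and a nonzero difference of indices is divisible by $O(\log(1/\sigma)/\log K')$ of them. So two given distinct indices are congruent modulo $q$ with probability at most $1/(100K)$.

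For a vector $v$ define
$$\mathcal Sv(j)=\sum_{z\equiv j\ (\mathrm{mod}\ q)}v(z)e^{2\pi i\beta z}.$$
Then $\mathcal SC$ is the cyclic correlation of $\mathcal Su$ and $\mathcal Sb$. The preprocessing draws all the trials and stores each $\mathcal Su$. Afterwards each $\mathcal SC$ is obtained by FFT in time $\lessapprox|\operatorname{supp}b|+K$.

We maintain an estimate $\tilde C$ supported on $E$, initially zero, with residual $v=C-\tilde C$. A fresh trial estimates $v(t)$, for $t\in E$, by $e^{-2\pi i\beta t}(\mathcal SC-\mathcal S\tilde C)(t)$. Averaging over $\beta$ cancels the cross terms, so the mean squared error is at most $\|v\|_2^2/(100K)$. With probability at least $3/4$, the error is at most $\|v\|_2/(5\sqrt K)$.

A *round* takes the medians of the real and imaginary parts over $1/\kappa$ fresh trials and adds them to $\tilde C$. W.o.p., the new residual $v'$ satisfies
$$|v'(t)|\le\frac{\|v\|_2}{3\sqrt K}\qquad\text{for all }t\in E.\tag{12}$$

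Let $\Gamma=(\sum_{t\notin E}|C(t)|^2)^{1/2}$. Outside $E$ the residual never changes, so (12) gives $\|v'\|_2\le\frac13\|v\|_2+\Gamma$. After $\lceil\log_3(1/\sigma)\rceil$ rounds we have $\|v\|_2\le\sigma\|C\|_2+\frac32\Gamma$. One more round and (12) give the stated error. The total number of trials is $\lessapprox1$, which gives the stated times. ∎
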